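# How Concave Can a Lift Make a Submodular Reward?

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete online problem can be attacked by lifting it to a continuous space and following the gradient of the expected reward. If the lifted rewards are $(\lambda,\mu)$-concave, every no-regret learner achieves the approximation ratio $\lambda/\mu$. For monotone submodular rewards, the multilinear extension gives $1/2$, while the computational threshold is $1-1/e$. We ask whether a better lift can close this gap.

It cannot. For the problem of choosing at most $k$ out of $m$ items, a lift with $\lambda/\mu\ge 1/2+\varepsilon$ needs dimension $(m/k)^{\Omega_\varepsilon(k)}$, a fixed power of the number of decisions. The bound assumes nothing about running time or Lipschitz constants, and it extends to every guarantee that rests on external regret alone. We also determine the whole region of attainable pairs $(\lambda,\mu)$. Finally, we construct a lift of dimension $O_\varepsilon(km)$ on which unmodified online gradient ascent achieves $1-1/e-\varepsilon$, although no concavity argument can certify this.

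## 1 Introduction

Gradient methods reach a discrete problem through a continuous parametrization of its randomized decisions, and their guarantees depend on the parametrization. Nguyễn [1] builds a framework on this observation: lift the decisions to a larger space, compute two concavity parameters of the lifted rewards, and read off an approximation ratio for mirror descent. That work fixes the lift and computes the parameters. In this paper, we optimize over the lift, for the framework's main example of monotone submodular rewards.

**Online problem.** There are $m$ items and a budget $k$. Let $\mathcal S$ be the family of nonempty bundles of at most $k$ items. Let $\mathcal F$ be the cone of monotone submodular functions $f:2^{[m]}\to\mathbb R_+$ with $f(\emptyset)=0$. At time $t$, the algorithm picks a bundle $S^t$ of at most $k$ items and earns $f^t(S^t)$, where $f^t\in\mathcal F$ is adversarial and at most $1$ on $\mathcal S$. The algorithm has $(r,R(T))$-*regret* if $\sum_t\mathbb E f^t(S^t)\ge r\max_{B\in\mathcal S}\sum_t f^t(B)-R(T)$.

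**Definition 1** *A lift of dimension $N$ is a compact convex set $\mathcal K\subset\mathbb R^N$ with a continuously differentiable map $\pi:\mathcal K\to\mathbb R_+^{\mathcal S}$ such that $\sum_S\pi_S(z)\le1$. At the point $z$, the bundle $S$ is played with probability $\pi_S(z)$, and $\emptyset$ with the remaining probability. The lifted reward of $f$ is $F(z)=\sum_S\pi_S(z)f(S)$.*

**Definition 2** *For $\lambda\ge0$ and $\mu>0$, a lift is $(\lambda,\mu)$-concave if there are points $z_B\in\mathcal K$, for $B\in\mathcal S$, such that*
$$\langle\nabla F(z),z_B-z\rangle\ge\lambda f(B)-\mu F(z)\qquad\text{for all } f\in\mathcal F,\ z\in\mathcal K,\ B\in\mathcal S.\tag{1}$$

The condition in [1] is that $\langle\nabla F(z),z^*-z\rangle\ge\lambda F(z^*)-\mu F(z)$ for all $z,z^*$. It implies (1) when each bundle is played deterministically at some point, as in the lifts used there. Inequality (1) is all that the regret analysis needs, so we prove our lower bounds for it.

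The multilinear extension is $(1,2)$-concave in dimension $km$. The lift with one coordinate per bundle is $(1,1)$-concave in dimension $|\mathcal S|\le(em/k)^k$. Our question is what lies between the two.

### 1.1 The Main Barrier

There are good reasons to expect a small lift with ratio $1-1/e$. This ratio is attainable online in polynomial time [2], and for coverage functions a small $(1-1/e,1)$-concave lift exists [3, 4]. We show that for general submodular rewards, even the following weaker property fails above $1/2$.

**Definition 3** *A lift is $r$-robust if every finite sequence of pairs $(f^t,z^t)\in\mathcal F\times\mathcal K$ with $\max_{y\in\mathcal K}\sum_t\langle\nabla F^t(z^t),y-z^t\rangle\le0$ satisfies $\sum_tF^t(z^t)\ge r\max_{B\in\mathcal S}\sum_tf^t(B)$.*

Summing (1) over time shows that a $(\lambda,\mu)$-concave lift is $\lambda/\mu$-robust.

**Informal Theorem 1** *When $m/k$ is large, every $(1/2+\varepsilon)$-robust lift has dimension $(m/k)^{\Omega_\varepsilon(k)}$.*

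The bound is tight up to the constant in the exponent. On any smaller lift, one can rescale a violating sequence and repeat it periodically. The external regret for the gradients then stays bounded, while the $(1/2+\varepsilon)$-regret for the rewards grows linearly.

### 1.2 The Extent of the Barrier

Our second result identifies all attainable parameters.

**Informal Theorem 2** *For each $\mu$, the best $\lambda$ among lifts of dimension $(m/k)^{o(k)}$ tends to an explicit value $\Lambda(\mu)$, which is attained in dimension $km$. It equals $0$ for $\mu<1$, about $0.235$ at $\mu=1$, and $1$ for $\mu\ge2$. The ratio $\Lambda(\mu)/\mu$ reaches $1/2$ only at $\mu=2$.*

So the pair $(1,2)$ is the unique optimum. Our third result shows that the barrier limits what concavity and external regret can certify, and that a particular gradient method can do better.

**Informal Theorem 3** *There is a lift of dimension $O_\varepsilon(km)$ on which projected gradient ascent on the lifted rewards has $\big(1-1/e-\varepsilon,\,O_\varepsilon(k\sqrt{mT})\big)$-regret.*

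### 1.3 Related Work

**Online submodular maximization.** Hassani et al. [5] prove the inequality behind $(1,2)$-concavity and show that $1/2$ is tight for stationary points in the standard coordinates. The ratio $1-1/e$ is obtained by online greedy methods [2] or by the gradient of an auxiliary potential [6, 7], recently with $\widetilde O(\sqrt T)$ bandit regret [8]. The linearizations of Pedramfar and Aggarwal [9] and of Quinn and Aggarwal [10] have the form (1), with an arbitrary vector field in place of $\nabla F$. Theorem 1 shows that this freedom is necessary: above $1/2$, the field cannot be a multiple of the gradient of the reward being earned, in any small parametrization.

**Lower bounds.** For arbitrary lifts, the best previous limit that we know is $1-1/e$. It follows from query lower bounds [11, 12] when the lift can be sampled and optimized efficiently. We lower it to the optimal $1/2$ and drop the efficiency assumption. Pedramfar and Aggarwal [13] prove a query barrier of $1/2$ when only bases may be queried, but their threshold is $1-1/e$ once smaller bundles are allowed, as they are here. Dughmi and Vondrák [14] rule out efficient convex rounding for submodular functions, which concerns exactly concave lifted rewards. Roughgarden [15] transfers communication and computational hardness to the price of anarchy. Our barrier lies strictly below the hardness threshold of the problem.

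**Techniques.** We flatten a hard function on typical bundles, as in [12]. Lemma 5 follows the duality between smoothness and no-regret play of Nadav and Roughgarden [16]. Section 5 uses the potential of [6, 7] in a chain reminiscent of spatial coupling [17]. It also uses the fact that gradient ascent has no regret against certain gradient-field deviations [18, 19]. The main new ingredient is the integration by parts in Lemma 4, which ties the gradient of an arbitrary lift to the bundles that it plays.

### 1.4 Organization

Section 2 collects basic facts. Sections 3, 4 and 5 prove the three theorems in order.

## 2 Preliminaries

Let $\mathcal P$ be the set of nonnegative $k\times m$ matrices with row sums at most $1$. Given $x\in\mathcal P$, each row $l$ independently draws item $i$ with probability $x_{li}$, and otherwise draws nothing. Let $R(x)$ be the set of drawn items. The multilinear extension is $V(x)=\mathbb Ef(R(x))$. We write $\mathbf 1_B$ for any $0/1$ matrix in $\mathcal P$ with $R(\mathbf 1_B)=B$. The following lemma is standard (see [5]).

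**Lemma 1** *Let $f\in\mathcal F$ and $x,y\in\mathcal P$.*

1. *We have $0\le\partial_{li}V\le f(\{i\})$, and all second partial derivatives of $V$ are nonpositive. Hence $s\mapsto V(sx)$ is concave and nondecreasing, and $\langle\nabla V(x),x\rangle\le V(x)$.*
2. *$\langle\nabla V(x),\mathbf 1_B\rangle\ge\mathbb Ef(R(x)\cup B)-V(x)$.*
3. *$\langle\nabla V(x),y-x\rangle\ge V(y)-2V(x)$.*

*Proof* The derivative $\partial_{li}V$ is the expected marginal value of $i$ with respect to the draws of the other rows. Marginal values are nonnegative and decrease as the set grows, which gives the first claim. It also gives $\partial_{li}V\ge\mathbb E[f(R(x)\cup\{i\})-f(R(x))]$. Summing over $B$ and using submodularity proves the second claim. For the third, average the second over the random $0/1$ matrix of draws from $y$, whose mean is $y$, and subtract $\langle\nabla V(x),x\rangle\le V(x)$. $\square$

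**Lemma 2** *There is $Q\in\mathcal F$ with $Q\le12k^2$ such that $Q+\Delta\in\mathcal F$ for every $\Delta:\mathcal S\to[-1,1]$, extended by zero outside $\mathcal S$.*

*Proof* Take $Q(S)=\sum_{j=0}^{|S|-1}4\max\{k+1-j,0\}$. At a set of size at most $k$, the first differences of $Q$ are at least $4$ and its second differences equal $-4$. Those of $\Delta$ are at most $2$ and $4$ in absolute value. At larger sets, the differences of $\Delta$ vanish. $\square$

We also use two classical facts.

* **Minkowski's centroid theorem.** If $E\subset\mathbb R^N$ is compact and convex, with centroid $o$ in its affine hull, then $o-(y-o)/N\in E$ for all $y\in E$.
* **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors in which each coefficient of a vector $\sigma$ has absolute value at most $\|\sigma\|$.

## 3 The Barrier for Arbitrary Lifts

Section 3.1 constructs the test rewards. Section 3.2 turns inequality (1) into an inequality in one real variable. Section 3.3 derives the barrier.

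### 3.1 Test Rewards

A function $g:[0,1]\to[0,1]$ is *admissible* if $g(0)=0$, $g''$ is Lipschitz, and $-2g'\le g''\le0$. In particular $g'\ge0$. Throughout, we put
$$w=1-g-g'.$$
Our rewards depend on the mass $c$ that a bundle has inside a hidden set and the mass $a$ that it has outside. They approximate $g(a)+c(1-g(a))$. For small $c$, we make them exactly affine in $c$ when the total mass $s=a+c$ is fixed.

**Lemma 3** *Let $g$ be admissible and $0<\delta\le1/2$. There are $\eta\in(0,1)$ and a Lipschitz function $\phi:[0,1]^2\to\mathbb R_+$, bounded by a constant depending only on $g$, such that:*

1. *both partial derivatives of $\phi$ are nonnegative and nonincreasing in both variables;*
2. *$\phi(a,c)=g(s)+c\,w(s)+\delta(6s-s^2)$ for $c\le\eta$, where $s=a+c$;*
3. *$\phi(0,c)\ge c$.*

*Proof* Extend $g$ to $[0,2]$, keeping $g''$ Lipschitz. Let $\ell(a,c)=g(a+c)+c\,w(a+c)$. Define $\phi_0=\ell$ for $c\le\eta$, and
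$$\phi_0(a,c)=\ell(a,\eta)+(c-\eta)(1-g(a)-\delta)\qquad\text{for }c\ge\eta.$$
The gradient of $\phi_0$ is Lipschitz on each of the two strips. Up to errors $O_g(\eta)$, its derivatives are almost everywhere as follows, with $g,g',g''$ evaluated at $a$.

| | $\partial_a$ | $\partial_c$ | $\partial_{aa}$ | $\partial_{ac}$ | $\partial_{cc}$ |
|---|---|---|---|---|---|
| $c<\eta$ | $g'$ | $1-g$ | $g''$ | $-g'$ | $-g''-2g'$ |
| $c>\eta$ | $(1-c)g'$ | $1-g-\delta$ (exactly) | $(1-c)g''$ | $-g'$ | $0$ |

Choose $\eta$ so that the errors are at most $\delta$, and set $\phi=\phi_0+\delta(6s-s^2)$. Since $s\le2$, the added term contributes at least $2\delta$ to each first derivative. It contributes $-2\delta$ to each second derivative. So the required signs hold on both strips. Across $c=\eta$, the derivative $\partial_a\phi$ is continuous and $\partial_c\phi$ can only jump down. Finally, $\phi(0,0)=0$ and $\partial_c\phi(0,c)\ge1$. $\square$

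### 3.2 Reduction to One Variable

We allow the parameter $\mu$ to depend on the comparator, as Section 3.3 requires.

**Lemma 4** *Let $g$ be admissible and $\varepsilon,\bar\mu>0$. There are $\rho>0$ and $q_0$ such that the following holds for all $k\ge1$, $q\ge q_0$ and $r\in[0,1]$. Let $U$ be a set of $kq$ items, and consider a lift of dimension $N\le q^{\rho k}$. Assume that each $k$-subset $B\subseteq U$ has a point $z_B\in\mathcal K$ and a number $\mu_B\in(0,\bar\mu]$ with*
$$\langle\nabla F(z),z_B-z\rangle\ge\mu_B\big(rf(B)-F(z)\big)\qquad\text{for all }f\in\mathcal F,\ z\in\mathcal K.\tag{2}$$
*Then some such $B$ and some $s\in[0,1]$ satisfy $r\mu_B\le s\,w(s)+\mu_Bg(s)+\varepsilon$.*

*Proof* We average (2) over a random comparator, a random point and a random reward. Fix $\delta\in(0,1/2]$, to be chosen at the end, and take $\eta,\phi$ from Lemma 3. Constants in $O(\cdot)$ depend only on $g$ and $\bar\mu$. We may assume $\bar\mu\ge1$. Write $\|f\|=\max_{S\in\mathcal S}f(S)$.

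**Step 1: the dimension bounds the derivative.** Let $E$ be the convex hull of the points $z_B$, and let $o$ be its centroid. By (2),
$$\langle\nabla F(z),y-z\rangle\ge-\bar\mu\|f\|\qquad\text{for all }y\in E.\tag{3}$$
Hence the points $z'_B=(1-\delta)z_B+\delta o$ satisfy
$$\langle\nabla F(z),z'_B-z\rangle\ge\mu_B\big(rf(B)-F(z)\big)-2\delta\bar\mu\|f\|.\tag{4}$$

Let $z$ be in the convex hull of the $z'_B$, and let $y\in E$. By the centroid theorem, $z=\theta y+(1-\theta)y'$ for some $y'\in E$, where $\theta=\delta/(N+1)$. Applying (3) to both $y$ and $y'$ gives $|\langle\nabla F(z),y-z\rangle|\le\bar\mu\|f\|/\theta$. We use this for $Q$ and $Q+\Delta$ from Lemma 2, where $\Delta$ is the sign vector of the directional derivative $D\pi(z)[y-z]$. Subtracting yields
$$\big\|D\pi(z)[y-z]\big\|_1\le L:=25k^2\bar\mu(N+1)/\delta.\tag{5}$$

**Step 2: the random instance.** Let $H=\delta^{-2}$ and $p=e^H/q$, with $q$ large enough that $p\le1$. Split $U$ into $k$ blocks of size $q$. Draw independent numbers $\xi_i$, for $i\in U$, with density proportional to $e^{-x}$ on $[0,H]$. Given $\xi$, form $B$ by choosing one item from each block independently, with probabilities proportional to $e^{\xi_i}$.

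Each item is chosen with conditional probability at most $p$. A union bound over the subsets of a fixed $S\in\mathcal S$ gives
$$\Pr\big[|S\cap B|>\eta k\mid\xi\big]\le\beta:=2^kp^{\eta k}.\tag{6}$$

Set $z=z(\xi)=\mathbb E[z'_B\mid\xi]$ and $\sigma_B=D\pi(z)[z'_B-z]\in\mathbb R^{\mathcal S}$. Differentiating the conditional law of $B$ shows that $\partial z/\partial\xi_i=\mathbb E[1_{i\in B}(z'_B-z)\mid\xi]$. Therefore
$$\mathbb E[\sigma_B\mid\xi]=0,\qquad\mathbb E\big[1_{i\in B}\,\sigma_B(S)\mid\xi\big]=\frac{\partial}{\partial\xi_i}\pi_S(z(\xi)).\tag{7}$$

Let $\chi(x)=\min\{1,\delta x,\delta(H-x)\}$. For every $S\subseteq[m]$, define
$$s(S)=\frac1k\sum_{i\in S\cap U}\chi(\xi_i),\qquad c(S)=\frac1k\sum_{i\in S\cap B}\chi(\xi_i),$$
$$f(S)=\phi\big(\min\{s(S)-c(S),1\},\,c(S)\big).$$
The functions $s-c$ and $c$ are nonnegative and additive. So Lemma 3 gives $f\in\mathcal F$ and $\|f\|=O(1)$. On $\mathcal S$, it also gives the decomposition
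$$f=\big[g(s)+\delta(6s-s^2)\big]+c\,w(s)+\mathrm{Err}_B,\tag{8}$$
where $\mathrm{Err}_B(S)=O(1)$, and $\mathrm{Err}_B(S)=0$ unless $|S\cap B|>\eta k$.

**Step 3: the left side of (4).** This side equals $\langle\sigma_B,f\rangle$, and we treat the three terms of (8) separately. Given $\xi$, the first term does not depend on $B$. By (7), it contributes zero in expectation.

For the last term, note that given $\xi$, all vectors $\sigma_B$ lie in the range of $D\pi(z)$, which has dimension at most $N$. Expand them in an Auerbach basis $(b_j)$ of this range for the $\ell_1$ norm. By (5) and (6),
$$\mathbb E\big[|\langle\sigma_B,\mathrm{Err}_B\rangle|\mid\xi\big]\le L\sum_j\sum_S|b_j(S)|\;\mathbb E\big[|\mathrm{Err}_B(S)|\mid\xi\big]=O(NL\beta).$$

By (7), the middle term contributes
$$\frac1k\sum_{S\in\mathcal S}\ \sum_{i\in S\cap U}\mathbb E\Big[\chi(\xi_i)\,w(s(S))\,\frac{\partial}{\partial\xi_i}\pi_S(z(\xi))\Big].$$
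For the density of $\xi_i$, integration by parts gives $\mathbb E\psi'(\xi_i)=\mathbb E\psi(\xi_i)$ whenever $\psi$ is Lipschitz and vanishes at $0$ and $H$. Apply this to $\psi=\chi(\xi_i)w(s(S))\pi_S(z(\xi))$, with the other coordinates fixed. The derivative of $\chi(\xi_i)w(s(S))$ in $\xi_i$ is $O(\delta)$. So each expectation in the sum equals
$$\mathbb E\big[\pi_S(z)\big(\chi(\xi_i)w(s(S))+O(\delta)\big)\big].$$
Now let $S$ be the random bundle played at $z$, independent of $B$ given $\xi$, and write $s=s(S)$. Summing the three contributions gives
$$\mathbb E\langle\nabla F(z),z'_B-z\rangle=\mathbb E[s\,w(s)]+O(\delta+NL\beta).\tag{9}$$

**Step 4: the right side of (4).** We have $\mathbb Ec(S)\le p$. So (6) and (8) give
$$\mathbb E[\mu_BF(z)]=\mathbb E[\mu_Bg(s)]+O(\delta+p+\beta).$$
Next, $f(B)\ge c(B)$ and $c(B)\le1$. Number the items of one block $1,\dots,q$. By Jensen's inequality,
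$$\mathbb Ec(B)=q\,\mathbb E\frac{\chi(\xi_1)e^{\xi_1}}{\sum_{j\le q}e^{\xi_j}}\ge\frac{q\,\mathbb E[\chi(\xi_1)e^{\xi_1}]}{e^H+q\,\mathbb Ee^{\xi_1}}\ge\frac{1-\delta}{1+p}.$$
The last step uses $\mathbb Ee^{\xi_1}\ge1$ and $\mathbb E[\chi(\xi_1)e^{\xi_1}]/\mathbb Ee^{\xi_1}=\frac1H\int_0^H\chi=1-\delta$. Thus $\mathbb E[\mu_Bf(B)]\ge\mathbb E\mu_B-O(\delta+p)$.

Combining these estimates with (4) and (9), we obtain
$$\mathbb E\big[s\,w(s)+\mu_Bg(s)-r\mu_B\big]\ge-O(\delta+p+NL\beta).$$
Choose $\delta$ so that the term $O(\delta)$ is at most $\varepsilon/2$. This fixes $\eta$ and $H$. With $\rho=\eta/4$,
$$NL\beta\le50\bar\mu\,\delta^{-1}k^2\big(2e^{H\eta}q^{-\eta/2}\big)^k.$$
This bound and $p$ both tend to zero as $q\to\infty$, uniformly in $k$. For large $q$, the expectation is therefore at least $-\varepsilon$, and some outcome satisfies the claim. $\square$

### 3.3 Robust Lifts

We now show that robustness implies (2) after a few items are deleted. For a $k$-set $B$, let $C_B$ be the lifted reward of $S\mapsto|S\cap B|/k$. Disjoint $k$-sets $B_1,\dots,B_M$ satisfy
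$$\sum_jC_{B_j}(z)\le1\qquad\text{for all }z\in\mathcal K.\tag{10}$$

**Lemma 5** *Let $m\ge3k$ and $r\ge1/2$. In an $r$-robust lift, each $B\in\mathcal S$ has a point $z_B\in\mathcal K$ and a number $\kappa_B\ge0$ such that*
$$\kappa_B\langle\nabla F(z),z_B-z\rangle\ge rf(B)-F(z)\qquad\text{for all }f\in\mathcal F,\ z\in\mathcal K.\tag{11}$$

*Proof* For a finite sequence $\omega=(f^t,z^t)_t$, let $X(\omega)=\max_{y\in\mathcal K}\sum_t\langle\nabla F^t(z^t),y-z^t\rangle$ and $Y(\omega)=\sum_t(F^t(z^t)-rf^t(B))$. Sequences can be concatenated, and their rewards can be scaled. So the points of $\mathbb R^2$ that dominate some $(X(\omega),Y(\omega))$ form a convex cone. By robustness, this cone misses the open negative quadrant. Hence there are $\alpha,\alpha'\ge0$, not both zero, with $\alpha X+\alpha'Y\ge0$ for every sequence.

Take finitely many pairs $(f,z)$, and apply this to all nonnegative rescalings of their rewards. The minimax theorem gives a point $y\in\mathcal K$ such that each of the pairs satisfies
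$$\alpha\langle\nabla F(z),y-z\rangle+\alpha'\big(F(z)-rf(B)\big)\ge0.$$
By compactness, one point $y$ works for all pairs.

If $\alpha'=0$, every $F$ is nondecreasing along segments towards $y$, so $y$ maximizes every $F$. Robustness for one-term sequences then gives $C_{B'}(y)\ge1/2$ for all $k$-sets $B'$, contradicting (10). So we may take $z_B=y$ and $\kappa_B=\alpha/\alpha'$. $\square$

**Lemma 6** *Assume (11), and let $B_1,\dots,B_M$ be disjoint $k$-sets with $M\ge2$.*

1. *If $r\ge1/2$ and all $\kappa_{B_j}\le1/4$, then $M=2$.*
2. *If all $\kappa_{B_j}\ge1/\mu_0$, where $0<\mu_0<1$, then $rM^{1-\mu_0}\le1$.*

*Proof* Fix $j$, and let $z'$ be the mean of the other points $z_{B_i}$. Put $u(x)=C_{B_j}(xz_{B_j}+(1-x)z')$. The point with $x=1/M$ is the same for all $j$. By (10), we can therefore choose $j$ with $u(1/M)\le1/M$.

For the first claim, it suffices to rule out $M=3$. Inequality (11) reads $\kappa_{B_j}(1-x)u'\ge r-u$. It gives $r-u(x)\le r(1-x)^4$, by integration if $\kappa_{B_j}>0$ and directly otherwise. So $u(1/3)\ge65/162>1/3$, a contradiction.

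For the second claim, (11) at $z=z_{B_j}$ gives $u(1)\ge r$. For each $i\ne j$, it gives $\langle\nabla C_{B_j}(z),z_{B_i}-z\rangle\ge-\mu_0C_{B_j}(z)$. Averaging over $i$ yields $xu'\le\mu_0u$. Hence $1/M\ge u(1/M)\ge rM^{-\mu_0}$. $\square$

**Theorem 1** *For every $\varepsilon>0$ there are $\rho>0$ and $q_0$ with the following property. If $k\ge1$ and $m\ge q_0k$, then no lift of dimension at most $(m/k)^{\rho k}$ is $(1/2+\varepsilon)$-robust. In particular, if such a lift is $(\lambda,\mu)$-concave, then $\lambda/\mu<1/2+\varepsilon$.*

*Proof* After rescaling $\varepsilon$, suppose that the lift is $r$-robust with $r=1/2+4\varepsilon\le1$. Take $z_B$ and $\kappa_B$ from Lemma 5. Choose a maximal disjoint family of $k$-sets with $\kappa_B\le1/4$, and another with $\kappa_B\ge1/(1-\varepsilon)$. Delete all their items. By Lemma 6, at most $(2+2^{1/\varepsilon})k$ items are deleted.

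Every $k$-set of remaining items satisfies (2) with $\mu_B=1/\kappa_B\in[1-\varepsilon,4]$. For large $m/k$, at least $kq$ items remain, where $q=\lceil\sqrt{m/k}\rceil$. Let $\rho$ be half the exponent that Lemma 4 gives for $\bar\mu=4$ and the admissible function $g(s)=s/2$. Then for some $B$ and $s$,
$$r\mu_B\le\frac{s(1-s)+\mu_Bs}2+\varepsilon\le\frac{\mu_B}2+\frac{3\varepsilon}2,$$
where the second inequality uses $s\le\mu_B+\varepsilon$. Since $\mu_B\ge1/2$, we get $r\le1/2+3\varepsilon$, a contradiction. $\square$

## 4 The Attainable Concavity Parameters

For each $\mu$, we now choose the best function $g$ in Lemma 4 and build a lift that matches it.

**The curve $\Lambda$.** Set $\Lambda(\mu)=0$ for $\mu<1$ and $\Lambda(\mu)=1$ for $\mu\ge2$. For $1\le\mu<2$ and $\tau\in(\mu-1,1]$, let $b=1/(2\tau+1-\mu)$ and $\lambda_\tau=b\tau^2$. Note that $b\tau<1$, so $\lambda_\tau<\tau$. Define $g_\tau(s)=bs$ for $s\le\tau$, and
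$$g_\tau(s)=s^\mu e^{-s}\Big(b\,e^\tau\tau^{1-\mu}+\int_\tau^se^xx^{-\mu}\big(1-\lambda_\tau/x\big)\,dx\Big)\qquad\text{for }s\ge\tau.$$

At $\tau=1$, we have $g_\tau(1)=1/(3-\mu)<1$. As $\tau\downarrow\mu-1$, the lower bound $g_\tau(1)\ge b\tau\cdot e^{\tau-1}\tau^{-\mu}$ eventually exceeds $1$. Indeed, for $\mu=1$ it diverges, and for $\mu>1$ we have $b\tau\to1$ while $e^xx^{-\mu}$ is strictly decreasing on $(0,1]$. So the equation $g_\tau(1)=1$ has a largest root $\tau<1$. For this root, set
$$\Lambda(\mu)=\frac{\tau^2}{2\tau+1-\mu}.$$
For example, $\mu=1$ gives $\tau\approx0.47$.

In the next two lemmas, $1\le\mu<2$, $g=g_\tau$ and $\Lambda=\Lambda(\mu)$.

**Lemma 7** *The function $g$ is admissible. Moreover, $s\,w(s)+\mu g(s)\le\Lambda$ on $[0,1]$, with equality on $[\tau,1]$.*

*Proof* On $[0,\tau]$, we have $sw+\mu g=b(2\tau s-s^2)\le\Lambda$, with equality at $\tau$. On $[\tau,1]$, differentiating the definition gives
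$$sg'=s(1-g)+\mu g-\Lambda,\tag{12}$$
which is the claimed equality. In particular, $g'$ is continuous at $\tau$.

By (12), $g'>0$ wherever $g=1$. Since $g(\tau)<1=g(1)$, it follows that $0\le g\le1$. Then (12) gives $sg'\ge s-\Lambda>0$ on $[\tau,1]$.

Differentiating (12) gives $sg''=1-g+(\mu-1-s)g'$. The right side vanishes at $\tau$, so $g''$ is continuous and Lipschitz. The right side is also at least $-sg'$, so $g''\ge-g'$. Finally, $y=sg''$ satisfies $y(\tau)=0$ and $y'-(\mu-1-s)y/s=-2g'\le0$. An integrating factor shows that $y\le0$. $\square$

**The matching lift.** Let $\nu$ be the probability measure proportional to the density $e^ss^{-\mu-1}$ on $[\tau,1]$ plus an atom of mass $e^\tau\tau^{-\mu}/(\tau+1-\mu)$ at $\tau$. At $x\in\mathcal P$, draw $s\sim\nu$ and play $R(sx)$. Thus $F(x)=\mathbb E_\nu V(sx)$.

**Lemma 8** *This lift is $(\Lambda,\mu)$-concave, and $\Lambda\le\mu^2/4$.*

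*Proof* Let $Z$ be the total mass before normalization, and put $\zeta=e/Z$. We claim that every continuously differentiable concave $u$ with $u(0)=0$ satisfies
$$\mathbb E_\nu\big[(\mu-s)u-su'\big]\ge-\zeta u(1),\tag{13}$$
with equality if $u$ is linear on $[0,\tau]$. Before normalization, the density contributes
$$-\int_\tau^1(e^ss^{-\mu}u)'\,ds=e^\tau\tau^{-\mu}u(\tau)-e\,u(1).$$
The atom contributes at least $-e^\tau\tau^{-\mu}u(\tau)$, because $\tau u'(\tau)\le u(\tau)$. This proves the claim.

Taking $u=g$ and using Lemma 7 gives $\Lambda=\mathbb Es-\zeta$. Taking $u(s)=s$ gives $\mathbb Es^2-\zeta=(\mu-1)\mathbb Es\ge0$. Together, these give $\Lambda=\mathbb E[\mu s-s^2]\le\mu^2/4$.

Now let $u(s)=V(sx)$ and $\hat u(s)=\mathbb Ef(R(sx)\cup B)$. By Lemma 1, applied to $f$ and to $f(\cdot\cup B)-f(B)$, both are concave and nondecreasing. Also $u\le\hat u$ and $\hat u(0)=f(B)$. Therefore
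$$\begin{aligned}\langle\nabla F(x),\mathbf 1_B-x\rangle+\mu F(x)&\ge\mathbb E_\nu\big[s(\hat u-u)-su'+\mu u\big]&&\text{by Lemma 1}\\&\ge\mathbb E_\nu[s\,\hat u(s)]-\zeta\hat u(1)&&\text{by (13)}\\&\ge(\mathbb Es-\zeta)\hat u(0)+(\mathbb Es^2-\zeta)\big(\hat u(1)-\hat u(0)\big)&&\text{by concavity}\\&\ge\Lambda f(B).\end{aligned}$$
$\square$

**Theorem 2** *Let $\mu>0$. For all $k$ and $m$, there is a $(\Lambda(\mu),\mu)$-concave lift of dimension $km$. Conversely, for every $\varepsilon>0$ there are $\rho>0$ and $q_0$ such that, if $m\ge q_0k$, every $(\lambda,\mu)$-concave lift of dimension at most $(m/k)^{\rho k}$ has $\lambda\le\Lambda(\mu)+\varepsilon$. Moreover, $\Lambda(\mu)/\mu<1/2$ unless $\mu=2$.*

*Proof* For existence, use a constant lift if $\mu<1$, Lemma 8 if $1\le\mu<2$, and Lemma 1 if $\mu\ge2$.

For the converse, let $r=\lambda/\mu$. Inequality (1) for $C_B$ at $z=z_B$ gives $r\le1$. If $\mu<1$, Lemma 6 gives $r\le\lfloor m/k\rfloor^{\mu-1}$, which tends to zero. Otherwise, apply Lemma 4 with $\mu_B=\mu$ and $q=\lfloor m/k\rfloor$, halving its exponent. Use $g=g_\tau$ and Lemma 7 if $\mu<2$, and use $g=0$ if $\mu\ge2$.

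The last claim follows from the definition of $\Lambda$ and the bound $\Lambda\le\mu^2/4$. $\square$

## 5 Gradient Ascent Beyond the Barrier

Inequality (1) moves all coordinates towards $z_B$ at one speed. We construct a lift in which the ratio $1-1/e$ appears once different coordinates may move at different speeds. It is a chain of copies of $\mathcal P$. The first copy carries the potential of [6, 7] with a small weight, and the others pass its position along the chain.

**Construction.** Fix $0<\delta<1/4$. For $0<h\le1/2$, put $\gamma=h^{3/2}$ and $I=\lceil h^{-1}\ln(1/\delta)\rceil$. Choose $h$ so small that
$$8\sqrt h\le\delta^2\qquad\text{and}\qquad\gamma(I+1/h)\le\delta^3.$$
Then choose $J\ge2$ with $(1-\gamma)^J\le\delta/2$. None of these parameters depends on $k$ or $m$.

Let $(K_i)_{i\in\mathbb Z}$ be the probability vector proportional to $(1-h)^{|i|}$, and let $[i]=\min\{\max\{i,0\},J\}$. For $z=(x_0,\dots,x_{J+1})\in\mathcal K=\mathcal P^{J+2}$, define
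$$y_j=\sum_{i\in\mathbb Z}K_{i+I-j}\,x_{[i]}\quad(0\le j\le J),\qquad\bar V(y)=\frac1\delta\int_{1-\delta}^1V(sy)\,ds,$$
$$G(x)=\int_\delta^1\frac{e^{s-1}}sV(sx)\,ds,\qquad W=\sum_{j=1}^J\gamma(1-\gamma)^{j-1}\bar V(y_j).$$
The lifted reward is
$$F(z)=\delta^2G(x_0)+(1-2\delta)W+\delta V(x_{J+1}).$$
This is a mixture of values of $V$ with total weight at most $1$, so it defines a lift. Let $z_B=(\mathbf 1_B,\dots,\mathbf 1_B)$.

**Lemma 9** *There is a $(J+2)\times(J+2)$ matrix $A$ with distinct positive eigenvalues, depending only on $\delta$, with the following property. For all $z\in\mathcal K$ and $B\in\mathcal S$, the direction $v=A(z_B-z)$, with $A$ acting on the block index, is feasible at $z$. Moreover, for all $f\in\mathcal F$,*
$$\langle\nabla F(z),v\rangle\ge\frac{(1-2\delta)^2}{1+\delta}\big(1-e^{\delta-1}\big)f(B)-(1+2\delta)F(z).$$

*Proof* We combine three directions. Dots denote derivatives along the direction under consideration.

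*First direction.* Let $\dot x_0=\mathbf 1_B-x_0$. With $u(s)=V(sx_0)$, Lemma 1 gives
$$\dot G\ge\int_\delta^1e^{s-1}\big(f(B)-u-u'\big)\,ds\ge(1-e^{\delta-1})f(B)-V(x_0).$$
Let $p_j$ be the coefficient of $x_0$ in $y_j$, and let $\bar u(s)=\bar V(sx_0)$. Since $y_j\ge p_jx_0$ and gradients decrease coordinatewise, $\dot W\ge-\gamma\sum_jp_j\bar u'(p_j)$.

Each term with $j<I$ is at most $V(x_0)$. For $j\ge I$, the coefficients $p_j$ decrease geometrically with ratio $1-h$, and $hp_j\bar u'(p_j)\le\bar u(p_j)-\bar u((1-h)p_j)$. These terms telescope to at most $V(x_0)/h$. Hence $\dot W\ge-\delta^3V(x_0)$, and
$$\dot F\ge\delta^2\big[(1-e^{\delta-1})f(B)-(1+\delta)V(x_0)\big].\tag{14}$$

*Second direction.* Let $\dot x_i=x_{i-1}-x_i$ for $1\le i<J$, and $\dot x_J=h(x_{J-1}-x_J)$. Since $h\sum_{i\ge J}K_{i+I-j}=K_{J+I-j}$, we get $\dot y_j=y_{j-1}-y_j=:d$.

Consecutive weights $K_i$ differ by a factor $(1-h)^{\pm1}$. So every $y$ on the segment from $y_j$ to $y_{j-1}$ satisfies $|d|\le2hy$ and $y\le2y_j$ coordinatewise. The Hessian of $\bar V$ has nonpositive entries. With $u(s)=V(sy)$, we obtain
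$$d^\top\nabla^2\bar V(y)\,d\le\frac{4h^2}\delta\int_{1-\delta}^1s^2|u''|\,ds\le\frac{4h^2}\delta u'(1-\delta)\le\frac{8h^2}\delta\bar V(y)\le\frac{16h^2}\delta\bar V(y_j).$$
By Taylor's theorem and $8h^2/\delta\le\gamma\delta$,
$$\langle\nabla\bar V(y_j),d\rangle\ge\bar V(y_{j-1})-\bar V(y_j)-\gamma\delta\,\bar V(y_j).$$
Summing with the weights of $W$ gives
$$\dot W/\gamma\ge\bar V(y_0)-(1+\delta)W-(1-\gamma)^J\bar V(y_J).$$
The choice of $I$ ensures $y_0\ge(1-\delta)x_0$, so $\bar V(y_0)\ge(1-2\delta)V(x_0)$. Thus
$$\dot F/\gamma\ge(1-2\delta)^2V(x_0)-(1+\delta)(1-2\delta)W-\tfrac\delta2V(y_J).\tag{15}$$

*Third direction.* Let $\dot x_{J+1}=y_J-x_{J+1}$. By Lemma 1,
$$\dot F/2\ge\tfrac\delta2V(y_J)-\delta V(x_{J+1}).\tag{16}$$

Add the three directions with weights $\frac{(1-2\delta)^2}{\delta^2(1+\delta)}$, $\frac1\gamma$ and $\frac12$. The terms $V(x_0)$ and $V(y_J)$ in (14)–(16) cancel. This proves the claimed inequality with $1+\delta$ in place of $1+2\delta$. The combined direction has the form $A_0(z_B-z)$, where $A_0$ is lower triangular with positive diagonal.

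Let $A=A_0+D$, where $D$ is diagonal with entries in $[0,\delta]$, chosen so that the diagonal entries of $A$ are distinct. This lowers $\langle\nabla F(z),v\rangle$ by at most $\delta\langle\nabla F(z),z\rangle\le\delta F(z)$. Each block $x_i$ moves towards points of $\mathcal P$, so $v$ is feasible. $\square$

**Theorem 3** *For every $\varepsilon>0$ there is a lift of dimension $O_\varepsilon(km)$ on which the Euclidean update $z^{t+1}=\mathrm{Proj}_{\mathcal K}\big(z^t+\eta\nabla F^t(z^t)\big)$, with $\eta=1/\sqrt{mT}$, achieves*
$$\sum_{t=1}^TF^t(z^t)\ge\Big(1-\frac1e-\varepsilon\Big)\max_{B\in\mathcal S}\sum_{t=1}^Tf^t(B)-O_\varepsilon\big(k\sqrt{mT}\big).$$

*Proof* Express the lift above in an eigenbasis of $A$. This linear change of coordinates depends only on $\delta$, and it turns $A$ into a positive diagonal matrix. Fix $B$. The direction of Lemma 9 is now $v=-\nabla\Psi$, where $\Psi(z)=\frac12\langle z-z_B,A(z-z_B)\rangle$ is convex.

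Write $\nabla^t=\nabla F^t(z^t)$. Since $v(z^{t+1})$ is feasible at $z^{t+1}$, the optimality condition of the projection gives
$$\eta\langle\nabla^t,v(z^{t+1})\rangle\le\langle z^{t+1}-z^t,v(z^{t+1})\rangle\le\Psi(z^t)-\Psi(z^{t+1}).$$
Moreover, $\|v(z^t)-v(z^{t+1})\|\le\eta\|A\|\|\nabla^t\|$. Therefore
$$\sum_t\langle\nabla^t,v(z^t)\rangle\le\frac{\Psi(z^1)}\eta+\eta\|A\|\sum_t\|\nabla^t\|^2=O_\delta\big(k\sqrt{mT}\big),$$
because $\Psi=O_\delta(k)$ on $\mathcal K$ and $\|\nabla^t\|^2=O_\delta(km)$ by Lemma 1. Summing the inequality of Lemma 9 over $t$ and taking $\delta$ small in terms of $\varepsilon$ proves the theorem. $\square$

## 6 Conclusion

For monotone submodular rewards under a cardinality bound, $(1,2)$-concavity gives the best ratio that any lift of moderate dimension can certify. Going beyond $1/2$ requires either a vector field other than the gradient of the expected reward, or a property of the learner that is stronger than external regret. Theorem 3 shows that gradient ascent has such a property.

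Our lower bound uses that every played bundle has at most $k$ items. It does not cover the item selection problem of [1], where prices take the place of this bound, and we leave the best lift for that problem open.
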